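\documentclass[11pt,letterpaper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}[theorem]{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MYE}{\mathrm{MYE}}

\begin{document}

\title{Truthfulness, Multi Envy, and Revenue\\ for Single Minded Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An allocation with prices is \textit{multi envy free} if no agent prefers the union of several winners' bundles at the sum of their prices. Fiat and Wingarten studied this notion for single minded bidders whose values are publicly known. We ask what it costs when values are private. Both the VCG auction and Myerson's optimal auction violate it.

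We show that if the desired bundles are public and each item has a bounded number of copies, then only a constant factor of revenue is lost. For independent, finitely supported priors we give a deterministic truthful auction that is always multi envy free. It earns $1/4$ of Myerson's revenue when items have one copy, and an $\Omega(1/C^2)$ fraction when they have at most $C$ copies. No such auction guarantees more than $1/2$ in the first case or more than $O(1/\log C)$ in the second. With public bundles, one copy of each item and no prior, we give a universally truthful multi envy free auction whose expected welfare is at least $1/45$ of the optimum. Like VCG, these auctions solve NP-hard packing problems.

Without a prior, we also obtain as revenue a logarithmic fraction of the optimal welfare of all but the highest bidder, which is best possible up to a constant. This holds for public bundles with arbitrary capacities, and for private bundles with one copy of each item.
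\end{abstract}

\section{Introduction}

We consider a seller with $n$ items and $m$ single minded agents. Item $e$ has $c_e\ge1$ copies. Agent $i$ has value $v_i\ge0$ for any set that contains her nonempty bundle $S_i$, and value $0$ for other sets. A set of agents is \textit{feasible} if each item $e$ lies in at most $c_e$ of their bundles. An \textit{outcome} is a feasible set of winners, where winner $j$ receives $S_j$ and pays $p_j\in[0,v_j]$. Losers pay nothing.

A set $D$ of agents \textit{covers} agent $i$ if $S_i\subseteq\bigcup_{j\in D}S_j$. For any vector $y$ we write $y(D)=\sum_{j\in D}y_j$. The following definition is due to Fiat and Wingarten~\cite{FW09}.

\begin{defn}
An outcome is multi envy free if, whenever a set $D$ of winners covers an agent $i$, we have $p_i\le p(D)$ if $i$ wins and $v_i\le p(D)$ if $i$ loses.
\end{defn}

In~\cite{FW09} the seller knows the values, and incentives are set aside. A seller who has to ask for the values faces a new difficulty. Let two agents want items $a$ and $b$ respectively, let a third want both, and let all three values be $1$. With one copy of each item, the VCG auction serves the first two agents for free. The third envies neither of them, but she envies the pair. This is the standard example of the weakness of VCG with complements~\cite{AM06}.

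There are three ways to remove such envy. The seller can charge the pair more, drop one of them, or sell to the envious agent. Which one is cheap depends on the values, and a choice based on the bids may reward lying. With many agents the envied sets overlap, and serving one envious agent can make others envious.

\begin{defn}
A deterministic auction is truthful if reporting her true type is a dominant strategy for every agent. It is multi envy free if, on every profile of reports, its outcome is multi envy free for those reports. A randomized auction has these properties if it is a distribution over deterministic auctions that have them.
\end{defn}

Thus our randomized auctions are universally truthful, and they are free of multi envy after every toss of the coins. We ask how much revenue and welfare such auctions can achieve, measured against benchmarks that ignore envy.

\section{Our Results}

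Bundles are \textit{public} if agents report only their values, and \textit{private} if they report their bundles too. Let $C=\max_e c_e$. \textit{Unit supply} means $C=1$, the usual combinatorial auction. Let $\OPT$ be the maximum welfare $v(W)$ of a feasible set $W$, and let $\OPT^-$ be this maximum after deleting the highest bidder. Given a prior, let $\MYE$ be the maximum expected revenue of any Bayesian incentive compatible, interim individually rational auction. We write $H_k$ for the $k$'th harmonic number.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Bundles & Supply & Prior & Ratio & Achieved & Upper bound\\
\hline
public & unit & independent & revenue$/\MYE$ & $1/4$ & $1/2$\\
public & $\le C$ & independent & revenue$/\MYE$ & $\frac1{(2C-1)(1+\sqrt C)^2}$ & $1/H_C$\\
public & unit & none & welfare$/\OPT$ & $1/45$ & $7/8$\\
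public & any & none & revenue$/\OPT^-$ & $\frac1{1+\lceil\log_2m\rceil}$ & $1/\ln m$\\
private & unit & none & revenue$/\OPT^-$ & $\frac1{112\ln n}$ & $1/\ln n$\\
\hline
\end{tabular}
\medskip
\caption{Worst case ratios, in expectation, of truthful multi envy free auctions. Priors have finite support.}
\label{tab}
\end{table}

Table~\ref{tab} lists the bounds. Its last column is proved in Section~\ref{sec:gaps}. The first two of the following results are the main ones.

\begin{enumerate}
\item For public bundles, $O(1)$ capacities and independent finitely supported priors, a deterministic truthful multi envy free auction earns a constant fraction of $\MYE$ (Theorem~\ref{thm:rev}). The bound on the capacities is necessary.
\item For public bundles and unit supply, a randomized truthful multi envy free auction obtains a constant fraction of $\OPT$ in expectation on every profile (Theorem~\ref{thm:wel}).
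\item For public bundles and any capacities, such an auction earns $\Omega(\OPT^-/\log m)$. On the highway, where bundles are intervals, it runs in polynomial time (Theorem~\ref{thm:log}).
\item For private bundles and unit supply, such an auction earns $\Omega(\OPT^-/\log n)$ and has welfare $\Omega(\OPT/\log n)$ (Theorem~\ref{thm:priv}).
\end{enumerate}

Both main results rest on one alternative. Start with the winners of an optimal auction. Either most of their value survives when we silence the envious agents, or those agents are numerous enough to support a second auction. The second auction cannot take its prices from a computation that its own buyers influence. We therefore price it from a fictitious winner set or from a sample. A correlation inequality shows that fresh bidders are at least as demanding as bidders who are known to have lost.

We do not claim polynomial running time outside the highway case of Theorem~\ref{thm:log}. We also leave open the right dependence on $C$, and whether a constant fraction of the welfare is possible with private bundles.

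\section{Related Work}

Guruswami et al.~\cite{Gur05} began the algorithmic study of envy free pricing. Fiat and Wingarten~\cite{FW09} introduced multi envy, proved hardness results for it, and treated the highway with $O(1)$ capacities. Feldman, Gravin and Lucier~\cite{FGL13} defined combinatorial Walrasian equilibrium, which coincides with multi envy freeness for single minded bidders and unit supply. For arbitrary valuations they obtain half of the optimal welfare, and a logarithmic fraction of it as revenue. These pricing results all assume full information.

\medskip
\noindent{\bf Envy and Incentives}

The closest earlier work on incentives is by Todo et al.~\cite{Todo11}. They study envy of an individual toward a group in combinatorial auctions, characterize the allocation rules that avoid it, and relate it to the core, truthfulness and false-name-proofness. We know of no earlier constant factor guarantee, for revenue or welfare, for truthful multi envy free auctions with arbitrary bundles.

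For ordinary envy, Goldberg and Hartline~\cite{GH03} show that no truthful envy free auction for digital goods is constant competitive. Cohen et al.~\cite{CFFKO} and Feldman and Lai~\cite{FL12} ask when truthfulness, envy freeness and exact efficiency are compatible. Selecting a core outcome is a stronger remedy for the example above, but it is incompatible with truthfulness~\cite{GL16}. Even a constant fraction of the minimum core revenue is out of reach~\cite{GKP15}. Feldman et al.~\cite{FGGS22} give clock auctions, with no envy constraint, that approximate welfare within $O(\log\log k)$ when there are $k$ maximal feasible sets. Our constant factor results go outside the class of clock auctions.

\medskip
\noindent{\bf Borrowed Tools}

Algorithm~\ref{alg} is the merging process of~\cite{FGL13}, with prices raised as in Demange, Gale and Sotomayor~\cite{DGS86}. The idea of replacing winners by an envious loser at no cost in revenue appears in~\cite{FW09}. We observe that for public bundles this process is a clock auction in the sense of Milgrom and Segal~\cite{MS20}. Reserve prices equal to a fraction of a reference value are used in~\cite{FGL13}, and reserves applied after the winners are chosen are the lazy reserves of~\cite{DRY10}. Random sampling and equal revenue lower bounds come from~\cite{GHKSW06}, and mixing with a second price auction is used as in~\cite{DNS06}.

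\section{Notation and Definitions}

Let $N$ be the set of agents, and assume $m,n\ge2$. Agent $i$ \textit{outranks} $j$ if $v_i>v_j$, or if $v_i=v_j$ and $i<j$. The two highest values are $v_{(1)}\ge v_{(2)}$. The \textit{second price auction} serves only the top ranked agent, at price $v_{(2)}$. It is truthful and multi envy free, also for private bundles.

Fix a linear order on the subsets of $N$. Given weights on the agents, the \textit{first maximizer} in a family of subsets is the earliest one of maximum weight.

\begin{observation}\label{obs:first}
The first maximizer $W$ does not change if we raise the weight of a member of $W$, lower the weight of a nonmember, or delete other sets from the family.
\end{observation}

With unit supply we call feasible sets \textit{packings}. If a packing $U$ covers $i$, let $T_i$ be the set of members of $U$ whose bundles meet $S_i$. The packing will be clear from the context. A subset of $U$ covers $i$ exactly when it contains $T_i$.

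\begin{observation}\label{obs:unit}
With unit supply, an outcome is multi envy free if and only if $v_i\le p(T_i)$ for every loser $i$ covered by the winners. This property survives the deletion of winners.
\end{observation}

\subsection{Truthfulness for Single Minded Bidders}

An allocation rule is \textit{monotone} if a winner still wins after raising her bid and, for private bundles, after shrinking her bundle. Her \textit{threshold} is the infimum of the bids at which she wins her reported bundle. A monotone rule that charges thresholds is truthful~\cite{Mye81,LOS02}. Conversely, for public bundles a deterministic truthful auction faces each agent with a price that does not depend on her bid. She wins above this price and loses below it.

For public bundles, call a procedure \textit{ascending} if the following hold.
\begin{itemize}
\item Each agent has a price that never decreases, and she is removed only at a price at least her bid.
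\item An agent who is never removed wins and pays her final price, which is at most her bid.
\item Raising an agent's bid does not change the run up to the moment at which she was removed. If she was not removed, it does not change the run at all.
\end{itemize}

\begin{observation}\label{obs:asc}
An ascending procedure is truthful.
\end{observation}
\begin{proof}
Suppose $j$ wins at price $p$. All her winning bids give the same run, so they all pay $p$, and bids below $p$ lose. A losing bid $b$ is smaller than her winning bid. The two runs agree until her price is at least $b$, so $b\le p$. \qed
\end{proof}

\section{Gaps Between Models}\label{sec:gaps}

We first show that some loss is unavoidable. The examples are variants of standard ones~\cite{AM06,GHKSW06,HR09}.

\begin{thm}\label{thm:gaps}
Even with public bundles, no randomized truthful multi envy free auction guarantees any of the following.
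\begin{enumerate}
\item More than $1/2$ of $\MYE$ with unit supply, or more than $1/H_C$ of $\MYE$ with capacity $C$, for all independent finitely supported priors.
\item Welfare more than $7/8$ of $\OPT$ on all profiles with unit supply.
\item Revenue more than $1/\ln n$ of $\OPT^-$ on all profiles with unit supply and $m=n$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Two agents want the only copy of an item. The first has value $1-\epsilon$. The second has value $1/\epsilon$ with probability $\epsilon$, and value $1$ otherwise. Offering the item to the second at $1/\epsilon$ and then to the first at $1-\epsilon$ earns $1+(1-\epsilon)^2$. A multi envy free auction never serves the first agent, and a truthful one earns at most $1$ from the second.

Next, let $C$ agents with known values $1,1/2,\dots,1/C$ want an item with $C$ copies. Then $\MYE=H_C$. Winners cover one another and so pay equal prices, which limits the revenue to $1$.

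(2) In the example of the introduction, let $q$ be the probability that the first two agents both win. The welfare ratio there is at most $(1+q)/2$. When both win, one of them pays at least $1/2$. By symmetry, suppose that the first does so with probability at least $q/2$. On the profile $(1/2-\epsilon,1,1)$ she then loses with probability at least $q/2$, and in that event the welfare is at most $1$. As $\epsilon\to0$ this bounds the ratio by $1-q/6$. The smaller of the two bounds is at most $7/8$.

(3) Let $n$ agents want distinct single items, with values $1/u_i$ for independent uniform $u_i\in(0,1]$. Any price earns at most $1$ from an agent in expectation, so the expected revenue is at most $n$. For $k\ge2$ the $k$'th highest value has mean $n/(k-1)$. Hence $\E[\OPT^-]=nH_{n-1}\ge n\ln n$. \qed
\end{proof}

\section{An Ascending Auction without Multi Envy (any capacities, public bundles)}

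A \textit{lot} is a set of items with a nonnegative price. We maintain a list of lots in which each item $e$ occurs at most $c_e$ times. Let $\pi(S)$ be the least total price of lots whose union contains $S$, or $\infty$ if there are no such lots. A \textit{best cover} for agent $i$ is an inclusion minimal family of lots whose union contains $S_i$ and whose price is $\pi(S_i)$.

Some agents are \textit{active}. An active agent may hold one lot, and a lot has at most one holder. A state is \textit{valid} if each holder's lot is by itself a best cover for her and costs at most her bid. In Algorithm~\ref{alg}, all unspecified choices follow fixed rules that do not look at the bids.

\begin{algorithm}[ht]
Repeat the following steps.
\begin{enumerate}
\item Remove each active agent $i$ with $\pi(S_i)>v_i$. If every active agent holds a lot, stop. Each of them receives her bundle and pays the price of her lot.
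\item Let $i$ be the first active agent without a lot. Let $R$ consist of the agents $k$ for which there is a chain $i=k_0,k_1,\dots,k_t=k$, with $t\ge0$, in which the lot of $k_{s+1}$ is by itself a best cover for $k_s$. To \textit{free} $k$, take a shortest such chain and pass each of its lots one step back.
\item If some $k\in R$ has a best cover that is not a single held lot, free $k$. Merge that cover into one lot, priced at the sum of its prices, and give it to $k$. Previous holders of the merged lots are left without a lot. Go to Step 1.
\item Otherwise raise the prices of all lots held in $R$ at unit speed, until some $k\in R$ has $\pi(S_k)=v_k$ or gains a new best cover. If some $k\in R$ has $\pi(S_k)=v_k$, free the first such agent and remove her.
\end{enumerate}
\caption{\textsc{Clock}}
\label{alg}
\end{algorithm}

An initial lot is \textit{sold} if it ends as a held lot or has been merged into one.

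\begin{lem}\label{lem:clock}
From any valid state, \textsc{Clock} terminates and is ascending, with price $\pi(S_i)$ for agent $i$. Moreover:
\begin{enumerate}
\item[(a)] For every set $S$, $\pi(S)$ never decreases.
\item[(b)] Initially held lots are sold, and unsold lots are unchanged. The revenue is at least the total initial price of the sold lots.
\item[(c)] The winners are feasible. The outcome is multi envy free, provided that every initially inactive agent $i$ has $v_i\le\pi(S_i)$ at the start.
\end{enumerate}
\end{lem}
\begin{proof}
Merging lots and raising prices cannot make a set cheaper, which is (a). Freeing an agent preserves validity and the set of held lots. By (a), a holder whose lot is untouched still holds a best cover. So Step 3 preserves validity.

In Step 4, all best covers for members of $R$ are single lots held in $R$. They remain best covers until the step ends, and no price passes the bid of a member of $R$. So Step 4 preserves validity too. In a valid state Step 1 removes no holder. Hence a held lot stays held, possibly after merging, and only held lots change price. This proves (b).

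Consider the number of active agents plus the number of lots plus the number of unheld lots. It never increases, and it drops in Step 3 and at every removal. If Step 4 ends without a removal, the new best cover contains no lot held in $R$, since otherwise it could not have caught up. In the next iteration either the count drops, or $i$ is the same and $R$ is larger. So the count drops at least once in every $m+1$ iterations, and the procedure terminates.

Bids are used only to decide removals, and an agent is removed only when $\pi(S_i)\ge v_i$. If $j$ reaches her bid in Step 4 but another agent is removed, the same happens when $j$ bids more. So the procedure is ascending.

Merging never increases the number of occurrences of an item, so the winners are feasible. If a set $D$ of winners covers $i$, then so do their lots, and $p(D)\ge\pi(S_i)$ at the end. A winner pays exactly $\pi(S_i)$. By (a), a loser has $v_i\le\pi(S_i)$. This proves (c). \qed
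\end{proof}

A first consequence extends to bundles the familiar device of selling a random power of two many units at a uniform price (see~\cite{GH03,GHKSW06}).

\begin{thm}\label{thm:log}
For public bundles and any capacities, there is a randomized truthful multi envy free auction with expected revenue at least $\OPT^-/(L+1)$, where $L=\lceil\log_2m\rceil$. If bundles are intervals of a path and bids are rational, it runs in polynomial time.
\end{thm}
\begin{proof}
Choose $k\in\{0,\dots,L\}$ uniformly. If $k=L$, run the second price auction. Otherwise make all agents active and set $\lambda=0$. While the active agents include a feasible set of size $2^k+1$, raise $\lambda$ to the bid of the lowest ranked active agent and remove her. Then choose a largest feasible set of active agents by a fixed rule. Each member holds her own bundle as a lot of price $\lambda$. Run \textsc{Clock}.

Every cover costs at least $\lambda$. So the initial state is valid, the whole procedure is ascending, and Lemma~\ref{lem:clock}(c) applies.

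Let $\lambda_r$ be the largest minimum value in a feasible set of size $r$, or $0$ if there is none. If the loop is entered, it ends with $\lambda=\lambda_{2^k+1}$, and a largest feasible set then has size exactly $2^k$. So in all cases the revenue is at least $2^k\lambda_{2^k+1}$. The $r$'th highest value in a feasible set is at most $\lambda_r$, and $\lambda_r$ is nonincreasing in $r$. Therefore
\[
\OPT^-\le v_{(2)}+\sum_{r=2}^m\lambda_r\le v_{(2)}+\sum_{k=0}^{L-1}2^k\lambda_{2^k+1}.
\]

On a path, a largest feasible set is found by minimum cost flow. There are $O(m^2)$ iterations of \textsc{Clock}, and all lots are intervals. Step 3 needs the single lots containing $S_k$ and the cheapest cover by the other lots. Step 4 needs the cheapest cover that avoids the lots held in $R$. Both are shortest path computations, as in~\cite{FW09}. If the bids are scaled to integers, all lot prices stay integral and at most $v_{(1)}$. \qed
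\end{proof}

\section{Constant Factor Revenue ($O(1)$ capacities, public bundles)}

\begin{thm}\label{thm:rev}
Suppose that bundles are public, capacities are at most $C$, and values are drawn independently from known distributions of finite support. Bids are taken from these supports. There is a deterministic truthful multi envy free auction with expected revenue at least
\[
\frac{\MYE}{(2C-1)(1+\sqrt C)^2}.
\]
For unit supply this is $\MYE/4$.
\end{thm}

We use two known results.

\medskip\noindent\textit{Myerson's theorem}~\cite{Mye81} (see~\cite{Elk07} for finite supports). There are nondecreasing functions $\phi_j(v_j)\le v_j$, the ironed virtual values, such that
$\MYE=\E[\max_{W\text{ feasible}}\phi(W)]$. Consider a monotone rule that charges each winner her least winning bid. If the fate of each agent $j$ depends on $v_j$ only through $\phi_j=\phi_j(v_j)$, then the expected revenue equals the expected sum of $\phi_j$ over the winners.

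\medskip\noindent\textit{Harris's inequality}~\cite{Har60}. If $f$ and $g$ are bounded functions of independent real random variables, and both are nonincreasing in every coordinate, then $\E[fg]\ge\E[f]\,\E[g]$.

\subsection{The Tentative Winners}

Call a feasible set \textit{irredundant} if each member's bundle has an item that lies in no other member's bundle. Subsets of irredundant sets are irredundant.

\begin{lem}\label{lem:irr}
Every feasible set splits into at most $2C-1$ irredundant sets.
\end{lem}
\begin{proof}
Pick an item $e_j\in S_j$ for each member $j$. Join $j$ to the at most $C-1$ other members whose bundles contain $e_j$. Any $s$ vertices span at most $(C-1)s$ edges, so every subgraph has a vertex of degree at most $2C-2$. The graph is therefore $(2C-1)$-colorable. Each color class is irredundant. \qed
\end{proof}

Let $W(v)$ be the first maximizer of $\phi$ among the irredundant sets. Its members have $\phi_j\ge0$, and by Lemma~\ref{lem:irr},
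\begin{equation}\label{eq:Phi}
\Phi:=\E[\phi(W(v))]\ge\frac{\MYE}{2C-1}.
\end{equation}
Let $\mathcal E_W$ be the event $W(v)=W$. From now on $W$ ranges over the sets with $\Pr[\mathcal E_W]>0$. For $j\in W$ define
\[
w^W_j=\E[\phi_j\mid\mathcal E_W],\qquad x^W_j=\theta\,w^W_j,\qquad\text{where }\ \theta=\frac{\sqrt C}{1+\sqrt C}.
\]
These nonnegative numbers depend only on $W$ and the prior.

\subsection{Selling to the Tentative Winners}

Call $Q\subseteq W$ \textit{admissible} for $W$ at a profile $v$ if
\begin{itemize}
\item $\phi_j\ge x^W_j$ for all $j\in Q$, and
\item $v_i\le x^W(D)$ whenever $i\notin W$ and $D\subseteq Q$ covers $i$.
\end{itemize}
The empty set is admissible. Let $G_W(v)$ be the largest value of $\phi(Q)$ over admissible sets. We define it for all profiles, including those outside $\mathcal E_W$.

The auction \textsc{Prune} computes $W=W(v)$ and serves the first maximizer of $\phi$ among the admissible subsets of $W$. Each winner pays her least winning bid.

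\begin{lem}\label{lem:prune}
\textsc{Prune} is truthful and multi envy free. Its expected revenue is $\E[G_{W(v)}(v)]$.
\end{lem}
\begin{proof}
Let a winner $j$ raise her bid. By Observation~\ref{obs:first}, $W$ does not change. She already had $\phi_j\ge x^W_j$, so the admissible sets do not change either. By the same observation the winners stay the same. Thus the rule is monotone, and all winning bids of $j$ lead to the same $W$. Her fate depends on $v_j$ only through $\phi_j$, and Myerson's theorem gives the revenue.

Every winning bid $b$ of $j$ has $b\ge\phi_j(b)\ge x^W_j$. So $p_j\ge x^W_j$, and by admissibility no agent outside $W$ is envious. Since $W$ is irredundant, a subset of $W$ covers a member of $W$ only if it contains her. So no member of $W$ is envious, whether she wins or loses. \qed
\end{proof}

\subsection{Selling to the Envious Agents}

Fix $W$ in advance, independently of the bids. For each $j\in W$ create an unheld lot $S_j$ of price $x^W_j$. Make all agents active and run \textsc{Clock}. This is the first \textit{pass}. To begin the next pass, discard the held lots, keep the surviving agents active, and run \textsc{Clock} on the unsold lots. The auction $\textsc{Resell}(W,k)$ makes $k$ passes and implements the outcome of the last one.

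Let $K_W(v)\subseteq W$ be the set of agents whose initial lots are sold in one of the first $C$ passes on profile $v$.

\begin{lem}\label{lem:resell}
Each $\textsc{Resell}(W,k)$ is truthful and multi envy free. On profile $v$, the revenues for $k=1,\dots,C$ sum to at least $x^W(K_W(v))$. If $D\subseteq W\setminus K_W(v)$ covers an agent $i$, then $v_i\le x^W(D)$.
\end{lem}
\begin{proof}
Discarding lots can only raise $\pi$. Hence the sequence of passes is ascending, and agents removed in earlier passes meet the condition of Lemma~\ref{lem:clock}(c). The revenue bound is Lemma~\ref{lem:clock}(b).

The lots of $D$ are present at their initial prices throughout. So $\pi(S_i)\le x^W(D)$ at all times, and the last claim holds if $i$ is ever removed. Otherwise $i$ holds a lot at the end of each of the $C$ passes. Fix $e\in S_i$. Each pass then sells a different initial lot containing $e$. No such lot is left, contradicting that $D$ covers $i$. \qed
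\end{proof}

\subsection{Comparing the Two Auctions}

Let $v'$ be an independent copy of $v$, and put
\[
\kappa=\sum_W\Pr[\mathcal E_W]\;\E\big[w^W(K_W(v'))\big].
\]
By Lemma~\ref{lem:resell} and averaging over $W$ and $k$, some fixed $\textsc{Resell}(W,k)$ has expected revenue at least $\theta\kappa/C$.

To bound the revenue of \textsc{Prune} we must deal with a dependence. Given $\mathcal E_W$, the values inside and outside $W$ are correlated. Envious agents might then appear just where the tentative winners are most valuable. The next lemma shows that this does no harm.

\begin{lem}\label{lem:harris}
The expected revenue of \textsc{Prune} is at least $(1-\theta)(\Phi-\kappa)$.
\end{lem}
\begin{proof}
Fix $W$ and the values $v_W$ of its members. By Observation~\ref{obs:first}, the indicator of $\mathcal E_W$ is nonincreasing in the other values $v_{-W}$. So is $G_W$, since raising those values only removes admissible sets. Harris's inequality gives
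\[
\E[\mathbf 1_{\mathcal E_W}G_W(v)\mid v_W]\ \ge\ \Pr[\mathcal E_W\mid v_W]\cdot\E[G_W(v_W,v'_{-W})\mid v_W].
\]
Averaging over $v_W$ and dividing by $\Pr[\mathcal E_W]$,
\begin{equation}\label{eq:harris}
\E[G_W(v)\mid\mathcal E_W]\ \ge\ \E[G_W(v_W,v'_{-W})\mid\mathcal E_W].
\end{equation}
By Lemma~\ref{lem:resell}, the set $\{j\in W\setminus K_W(v'):\phi_j(v_j)\ge x^W_j\}$ is admissible at the profile $(v_W,v'_{-W})$. Hence
\[
G_W(v_W,v'_{-W})\ \ge\sum_{j\in W\setminus K_W(v')}\big(\phi_j(v_j)-x^W_j\big).
\]
The set $K_W(v')$ is independent of $v$. Given $\mathcal E_W$, the term of $j$ has mean $(1-\theta)w^W_j$. So the right side of~(\ref{eq:harris}) is at least
\[
(1-\theta)\Big(w^W(W)-\E\big[w^W(K_W(v'))\big]\Big).
\]
Multiply by $\Pr[\mathcal E_W]$, sum over $W$, and use $\sum_W\Pr[\mathcal E_W]\,w^W(W)=\Phi$. \qed
\end{proof}

Using the prior, choose the auction of highest expected revenue $\rho$ among \textsc{Prune} and all $\textsc{Resell}(W,k)$ with $k\le C$. Then
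\[
\Phi=(\Phi-\kappa)+\kappa\le\Big(\frac1{1-\theta}+\frac C\theta\Big)\rho=(1+\sqrt C)^2\rho .
\]
Together with~(\ref{eq:Phi}), this proves Theorem~\ref{thm:rev}.

\section{Constant Factor Welfare without a Prior (unit supply, public bundles)}

\begin{thm}\label{thm:wel}
For public bundles and unit supply, there is a randomized truthful multi envy free auction whose expected welfare is at least $\OPT/45$ on every profile.
\end{thm}

Without a prior, reserve prices must come from the bids. We price the tentative winners from the bids of the other agents, and the other agents from the bids of the tentative winners.

Put each agent in a set $A$ independently with probability $4/5$. Let $W$ be the first maximizer of $v$ among the packings contained in $A$. Then
\begin{equation}\label{eq:W}
\E[v(W)]\ge\tfrac45\OPT .
\end{equation}
A \textit{blocker} is an agent of $N\setminus W$ who is covered by $W$. In this section $T_i$ refers to $W$. A set of blockers is \textit{separated} if their sets $T_i$ are pairwise disjoint. Let $P$ be the first maximizer of $v$ among the separated sets. It is determined by $W$ and the bids outside $W$. Split it into
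\[
P_{\rm low}=\{i\in P: v_i\le\max_{j\in T_i}v_j\},\qquad P_{\rm high}=P\setminus P_{\rm low}.
\]

We give three auctions, with expected welfare $M_1,M_2,M_3$. In the first two, a truthful second stage is run among the members of $W$. This stage is determined by $W$, the bids outside $W$, and a random seed. By Observation~\ref{obs:first}, the bids that place $j$ in $W$ form an upward closed set, and all of them give the same $W$. So the combined rule is monotone for each $A$ and seed. We charge its thresholds, which are at least the second stage prices. By Observation~\ref{obs:unit}, it then suffices to check that no blocker is envious at the second stage prices.

\subsection{When Blockers Have Little Value}

For $Q\subseteq W$, let $x^Q\in\mathbb R_{\ge0}^Q$ minimize $x(Q)$ subject to $x(T_i)\ge v_i$ for all blockers with $T_i\subseteq Q$. Let $f(Q)$ be the minimum.

\begin{lem}\label{lem:lp}
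There is a distribution over $Q\subseteq W$, determined by $W$ and the bids outside $W$, such that $\Pr[j\in Q]\ge1/6$ for all $j\in W$ and $\E[f(Q)]\le v(P)/5$.
\end{lem}
\begin{proof}
Minimize $\E[f(Q)]$ subject to the constraints $\Pr[j\in Q]\ge1/6$. This finite linear program is feasible, and by duality its value is
\[
\max_{w\ge0}\ \min_{Q\subseteq W}\ \Big(f(Q)-w(Q)+\tfrac16w(W)\Big).
\]
Fix $w\ge0$. Take an inclusion maximal separated set $F$ among the blockers with $v_i>\frac56w(T_i)$. Let $K=\bigcup_{i\in F}T_i$ and $Q=W\setminus K$. Then $\frac56w(K)\le v(F)\le v(P)$. By maximality of $F$, the prices $\frac56w_j$ are feasible for $Q$, so $f(Q)\le\frac56w(Q)$. The expression in parentheses is thus at most $\frac16w(K)\le\frac15v(P)$. \qed
\end{proof}

The first auction draws $Q$ and offers each $j\in Q$ her bundle at price $x^Q_j$. No blocker is envious, by the definition of $x^Q$. The welfare is at least $\sum_{j\in Q}(v_j-x^Q_j)$. By Lemma~\ref{lem:lp},
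\begin{equation}\label{eq:M1}
5M_1\ \ge\ \E\big[\tfrac56v(W)-v(P)\big].
\end{equation}

\subsection{When Tentative Winners Outbid the Blockers}

For each $i\in P$, the second auction holds a second price auction among the agents of $T_i$, with reserve price $v_i$. At most one agent of each $T_i$ is served, and she receives her own bundle.

Suppose the winners cover a blocker $h$. The members $j$ of $T_h$ are then winners, so they lie in sets $T_{i(j)}$ for distinct agents $i(j)\in P$. Replacing these agents by $h$ leaves $P$ separated. Since $P$ has maximum value,
\[
v_h\le\sum_{j\in T_h}v_{i(j)}\le p(T_h).
\]
So the auction is multi envy free. For each $i\in P_{\rm low}$, an agent of $T_i$ with value at least $v_i$ wins. Hence
\begin{equation}\label{eq:M2}
M_2\ \ge\ \E[v(P_{\rm low})].
\end{equation}

\subsection{When Blockers Outbid the Tentative Winners}

The third auction draws $\tau\in[e^{-2},1]$ with density $1/(2\tau)$, independently of $A$. For every agent $i$ covered by $W$, including the members of $W$, put
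\[
r_i=\max\Big\{\tau\,v(T_i),\ \max_{j\in T_i}v_j\Big\}.
\]
The active agents are the blockers with $v_i\ge r_i$. Let $F$ be the first maximizer of $r$ among the separated sets of active agents. Each $i\in F$ holds a lot $S_i$ of price $r_i$. These lots are disjoint, so the state is valid. Run \textsc{Clock}, and serve only those of its winners who are not in $A$.

\begin{lem}\label{lem:third}
The third auction is truthful and multi envy free, and
\begin{equation}\label{eq:M3}
10M_3\ \ge\ \E\big[v(P_{\rm high})+(1-e^{-2})v(W)\big]-\OPT .
\end{equation}
\end{lem}
\begin{proof}
If $D\subseteq F$ covers $i$, then $T_i\subseteq\bigcup_{h\in D}T_h$, and so $r_i\le r(D)$. Thus $\pi(S_i)\ge r_i$ at the start. Members of $W$ have $r_i=v_i$, inactive blockers have $r_i>v_i$, and agents not covered by $W$ have $\pi(S_i)=\infty$. Lemma~\ref{lem:clock}(c) and Observation~\ref{obs:unit} show that the outcome is multi envy free.

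Agents in $A$ never win. An agent $i\notin A$ has no influence on $W$ or $r$. If she is a blocker, she faces an ascending procedure whose price is first $r_i$ and then $\pi(S_i)$. Otherwise she never wins. So the auction is truthful.

For a fixed profile, the run of \textsc{Clock} depends on $A$ only through $W$. Let $h\notin W$. Deleting $h$ from $A$ does not change $W$, by Observation~\ref{obs:first}. So each possible value of $W$ that excludes $h$ is at least as likely given $h\notin A$ as given $h\in A$. This gives $\Pr[h\notin A\mid W]\ge1/5$. The winners of \textsc{Clock} lie outside $W$, and their prices sum to at least $r(F)$. Hence $M_3\ge\frac15\E[r(F)]$.

An agent $i\in P_{\rm high}$ is active whenever $\tau\,v(T_i)\le v_i$. The active agents of $P_{\rm high}$ form a separated set. For $a,b\ge0$ we have
\[
\E_\tau\big[\tau b\cdot\mathbf 1\{\tau b\le a\}\big]\ \ge\ \tfrac12\big(\min\{a,b\}-e^{-2}b\big).
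\]
The sets $T_i$ for $i\in P$ are disjoint, so
\[
2\,\E_\tau[r(F)]\ \ge\sum_{i\in P_{\rm high}}\min\{v_i,v(T_i)\}-e^{-2}v(W).
\]
Finally, in $W$ replace $T_i$ by $i$ for every $i\in P$ with $v_i>v(T_i)$. The result is a packing, so the total gain is at most $\OPT-v(W)$. The sum of minima is therefore at least $v(P_{\rm high})-\OPT+v(W)$. This gives~(\ref{eq:M3}). \qed
\end{proof}

Run the three auctions with probabilities $5/16$, $1/16$ and $10/16$. When we add~(\ref{eq:M1}), (\ref{eq:M2}) and~(\ref{eq:M3}), the terms involving $P$ cancel. By~(\ref{eq:W}),
\[
5M_1+M_2+10M_3\ \ge\ \Big(\tfrac45\big(\tfrac{11}6-e^{-2}\big)-1\Big)\OPT\ \ge\ 0.358\,\OPT .
\]
Since $0.358/16>1/45$, Theorem~\ref{thm:wel} follows.

\section{Private Bundles (unit supply)}

A winner who shrinks her bundle can change the tentative winners, so the auctions above need not be truthful for private bundles. We use a different construction, based on one uniform reserve price.

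\begin{thm}\label{thm:priv}
For private bundles and unit supply, there is a randomized truthful multi envy free auction with expected revenue at least $\OPT^-/(112\ln n)$ and expected welfare at least $\OPT/(112\ln n)$ on every profile.
\end{thm}

\subsection{Safe Packings}

Agent $j$ is \textit{dominated} if some agent $i$ with $S_i\subseteq S_j$ outranks her.

\begin{defn}
For $\lambda>0$, a packing $U$ is $\lambda$-safe if
\begin{enumerate}
\item[(i)] every member is undominated and has value at least $\lambda$, and
\item[(ii)] every nonmember $i$ covered by $U$ has $v_i\le\lambda|T_i|$ or has the same bundle as a member.
\end{enumerate}
\end{defn}

Subsets of $\lambda$-safe packings are $\lambda$-safe. For $B\subseteq N$, the auction $\textsc{Safe}(\lambda,B)$ serves the first maximizer of cardinality among the $\lambda$-safe subsets of $B$, and charges thresholds. Safety is always tested against all agents of $N$.

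\begin{lem}\label{lem:safe}
$\textsc{Safe}(\lambda,B)$ is truthful for private bundles and multi envy free. Every winner pays at least $\lambda$.
\end{lem}
\begin{proof}
Let $U$ be served, and let $j\in U$ change her report from $(S,v)$ to $(S',v')$, where $\emptyset\ne S'\subseteq S$ and $v'\ge v$. We show that $U$ stays safe and that no packing without $j$ becomes safe. It follows that $j$ still wins.

Agent $j$ stays undominated. She dominates no other member of $U$, since their bundles are disjoint. A nonmember $i$ who is covered after the change was covered before, with the same $T_i$. If she relied on $S_i=S$ in (ii), she can be covered now only if $S'=S$. So $U$ stays safe.

Now let $U'\not\ni j$ be safe after the change. Whoever $j$ dominated before, she dominates now, so (i) held before. Condition (ii) could have failed before only because of $j$. In that case $U'$ covers $S$ and $v>\lambda|T_j|$. This inequality persists after the change, so $S'=S_k$ for some $k\in U'$. Since $k$ is undominated, she outranks $j$ at bid $v'$, and hence at bid $v$. As $S_k\subseteq S$, agent $j$ was dominated before the change. This contradicts $j\in U$.

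A winner's threshold is at least $\lambda$ by (i). It is also at least the bid of any other agent with the same bundle, since a lower bid is dominated. Now (ii) and Observation~\ref{obs:unit} give multi envy freeness. \qed
\end{proof}

\subsection{Large Safe Packings Exist}

Call a packing $U$ \textit{$\lambda$-tame} if its members have values at least $\lambda$, and $v_i\le\lambda|T_i|$ for every agent $i$ covered by $U$ with $|T_i|\ge2$.

\begin{lem}\label{lem:tame}
If $U$ is $\lambda$-tame, there is a $\lambda$-safe packing of the same size.
\end{lem}
\begin{proof}
For each $k\in U$, consider the agents of value at least $\lambda$ whose bundles lie in $S_k$. Take an inclusion minimal bundle among theirs, and replace $k$ by the top ranked agent with that bundle. She is undominated.

Let $i$ be a nonmember covered by the new packing. She meets equally many bundles in the new packing and in $U$. If this number is at least two, tameness gives (ii). Otherwise $S_i$ lies in one member's bundle. By minimality, either it equals that bundle or $v_i<\lambda$. \qed
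\end{proof}

\begin{lem}\label{lem:integral}
If $t(\lambda)$ is the largest size of a $\lambda$-tame packing, then $\int_0^\infty t(\lambda)\,d\lambda\ge\OPT/7$.
\end{lem}
\begin{proof}
Let $Y$ be an optimal packing with no agent of value $0$. We process the ranges $[b,\sqrt2\,b)$, where $b=2^{s/2}$ and $s\in\mathbb Z$, in increasing order, starting from the lowest one that contains a value of $Y$. Each stage removes from $Y$ the members whose values lie in its range, and may insert agents from later ranges.

Let $U_0$ be the set of members of $Y$ in the current range, and set $U=U_0$. A \textit{candidate} is an agent $i$ covered by $U$ with $|T_i|\ge2$ and with level
\[
\ell_i:=\min\Big\{\frac{v_i}{|T_i|},\ \min_{k\in T_i}v_k\Big\}\ \ge\ \frac b{\sqrt2}.
\]
While there is a candidate, take one of highest level. Set $z_k=\ell_i$ for all $k\in T_i$, delete $T_i$ from $U$ and from $Y$, and insert $i$ into $Y$. Then $Y$ is still a packing. Also $v_i\ge2\ell_i\ge\sqrt2\,b$, so $i$ belongs to a later range. When no candidate remains, set $z_k=b/\sqrt2$ for the remaining members of $U$ and delete them from $Y$.

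For $b/\sqrt2<\lambda<\sqrt2\,b$, we claim that $U_\lambda=\{k\in U_0:z_k<\lambda\le v_k\}$ is $\lambda$-tame. An agent $i$ violating this would have $\ell_i\ge\lambda$. She would be a candidate for as long as $T_i\subseteq U$. So the first member $k$ of $T_i$ to be deleted would receive $z_k\ge\ell_i\ge\lambda$, a contradiction. Therefore
\[
\sum_{k\in U_0}(v_k-z_k)=\int_{b/\sqrt2}^{\sqrt2b}|U_\lambda|\,d\lambda\ \le\ \int_{b/\sqrt2}^{\sqrt2b}t(\lambda)\,d\lambda .
\]

An inserted agent has $v_i\ge z(T_i)$, so her insertion step lowers $v(Y)$ by at most $\sum_{k\in T_i}(v_k-z_k)$. A member deleted at the end has $z_k\le v_k/\sqrt2$, so $v_k\le(2+\sqrt2)(v_k-z_k)$. The stage thus lowers $v(Y)$ by at most $2+\sqrt2$ times the last integral. After finitely many stages $Y$ is empty. Each $\lambda$ lies in at most two of the open intervals of integration, and $2(2+\sqrt2)<7$. \qed
\end{proof}

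\subsection{The Auction}

With probability $1/2$, run the second price auction. Otherwise put each agent in a set $A$ independently with probability $1/2$, and let $h$ be the highest bid in $A$. If $A=\emptyset$ or $h=0$, sell nothing. If not, draw $u\in[0,1]$ uniformly and run $\textsc{Safe}(\lambda,N\setminus A)$ with $\lambda=hn^{-u}$. Agents who can win have no influence on $\lambda$. By Lemma~\ref{lem:safe} the auction is truthful and multi envy free.

If $v_{(2)}=0$, the second price auction already gives both bounds of Theorem~\ref{thm:priv}. So assume $v_{(2)}>0$, and define $t(\lambda)$ in the instance without the top ranked agent. Deleting at most one member from a packing leaves that agent uncovered. By Lemma~\ref{lem:tame}, the full instance therefore has a $\lambda$-safe packing of size at least $t(\lambda)-1$. Fix one for each $\lambda$, independently of $A$.

With probability $1/4$, the second ranked agent is in $A$ and the top ranked agent is not. In this event $h=v_{(2)}$, and $\lambda$ has density $1/(\lambda\ln n)$ on $[h/n,h]$. In expectation, at least $(t(\lambda)-2)/2$ members of the fixed packing lie outside $A$, and they form a safe set. Also $t(\lambda)\le n$ for all $\lambda$, and $t(\lambda)=0$ for $\lambda>h$. By Lemma~\ref{lem:integral}, the branch that runs \textsc{Safe} contributes expected revenue at least
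\[
\frac12\cdot\frac14\cdot\frac1{2\ln n}\int_{h/n}^{h}\big(t(\lambda)-2\big)\,d\lambda
\ \ge\ \frac1{16\ln n}\Big(\frac{\OPT^-}7-3v_{(2)}\Big).
\]
It contributes at least as much welfare. The second price auction adds $v_{(2)}/2$ to the revenue and $v_{(1)}/2$ to the welfare. We have $\frac3{16\ln n}+\frac1{112\ln n}<\frac12$ for $n\ge2$, and $\OPT\le\OPT^-+v_{(1)}$. Both bounds of Theorem~\ref{thm:priv} follow.

\end{document}
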